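# Worst-Case Outbreak Size under Distributed Eradication of SIR Epidemics on Symmetric Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines how many infections can occur while a distributed healing law of Zhang, Leung, Butler, and Paré eradicates a deterministic, discrete-time networked SIR epidemic. The law sets each node's healing rate to its susceptible proportion times its total infection rate, plus a margin $\epsilon$. We consider symmetric networks of any size with total infection rate at most $b$ per node, sampling time $h$ with $hb<1$, and no initial immunity. On static networks, the outbreak is at most $1+b/\epsilon+(b/\epsilon)^2$ times the initial infection, and this factor is optimal. From one seed of fixed size, as $\epsilon\to0$, the largest outbreak has order $\epsilon^{-(m+2)}$ if the network may change a fixed number $m$ of times. If it may change at every step, the largest outbreak is
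$$\exp\left(\frac{\mathrm{Li}_2(hb)+o(1)}{h\epsilon\ln(1/\epsilon)}\right),$$
where $\mathrm{Li}_2$ is the dilogarithm. On such time-varying networks with $n\to\infty$ nodes, the margin $\mathrm{Li}_2(hb)/(h\ln n\ln\ln n)$ is a sharp threshold for whether one seed can infect almost everyone.

## I. Introduction

The cost of an epidemic depends both on how long it lasts and on how many people it infects. Networked susceptible-infected-recovered (SIR) models [2], [3] describe both quantities, but a stability guarantee for a controller concerns mainly the first. In a large network, the highest infection level can fall exponentially while the number of affected communities grows.

A simple way to control an epidemic is to match each node's healing rate to its contacts. For susceptible-infected-susceptible models, this was studied in [4], [5]. Zhang et al. [1] introduced an SIR version in which the total infection rate of a node is multiplied by its own susceptible proportion, so that effort is withdrawn as immunity accumulates. They showed exponential eradication on symmetric time-varying networks, using true or estimated states. More recent designs impose safety constraints [6] or spectral constraints [7].

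We ask how many people become infected under the law of [1]. To our knowledge, this has not been analyzed. The bound that follows from exponential decay is proportional to the number of nodes. We obtain sharp bounds that do not depend on that number, and find that the worst case is governed by how often the network changes.

The closest mathematical work concerns averaging. Changing an undirected graph over time can make random walks and consensus exponentially slow [8], [9]. Our closed loop is a damped averaging process with increasing vertex weights. Dembo, Huang, and Zheng [10] prove heat kernel estimates for increasing weights under geometric hypotheses, and we also use norms with moving weights. Here, however, the graphs are arbitrary and the solution itself generates the weights. Our lower bound borrows the principle of countercurrent exchange, which Fritz and Rivera [11] apply to water transport between identical tanks; see also [12].

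### A. Paper Contributions

For symmetric networks with bounded infection rates and no initial immunity, we obtain the following results.

- We find the exact worst-case amplification on static networks, and the order of the worst outbreak for each fixed number of switches; see Theorem 1.
- Under unrestricted switching, we find the logarithm of the worst outbreak as $\epsilon\to0$, including its leading constant; see Theorem 2.
- We locate the critical margin for large time-varying networks; see Theorem 3.

### B. Paper Outline

Section II gives the model and the questions. Sections III and IV treat finitely many switches and unrestricted switching, respectively. Section V draws consequences for controller design, and Section VI concludes. The longer proofs are in the Appendix.

### C. Notation

We write $[n]=\{1,\dots,n\}$ and $[z]_+=\max\{z,0\}$, entrywise for vectors. The all-ones vector is $\mathbf 1$ and the first unit vector is $\mathbf e_1$. When the time $k$ is omitted, a prime denotes the value at time $k+1$. The function $\psi(q)=-\ln(1-q)/q$, with $\psi(0)=1$, is increasing on $[0,1)$, and
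$$\mathrm{Li}_2(w)=\int_0^w\psi(q)\,dq=\sum_{j\ge1}\frac{w^j}{j^2}.$$

## II. Model and Problem Formulation

Consider $n$ subpopulations of equal size, with susceptible, infected, and recovered proportions $s_i,x_i,r_i$. For infection rates $B(k)=[\beta_{ij}(k)]$, healing rates $\gamma_i(k)$, and sampling time $h>0$, the model is
$$
s_i'=s_i-hs_i\sum_j\beta_{ij}x_j,\qquad
x_i'=x_i+hs_i\sum_j\beta_{ij}x_j-h\gamma_ix_i, \tag{1}
$$
with $r_i=1-s_i-x_i$. The law of [1, eq. (36)], with a common margin $\epsilon>0$, is
$$\gamma_i(k)=s_i(k)\sum_j\beta_{ij}(k)+\epsilon. \tag{2}$$
It is in force unless we say otherwise.

**Assumption 1.** Each $B(k)$ is symmetric and nonnegative, with row sums at most $b>0$, and $h(b+\epsilon)<1$.

**Assumption 2.** The initial state satisfies $x(0)\in[0,1]^n\setminus\{0\}$ and $s(0)=\mathbf 1-x(0)$.

Throughout, $h$ and $b$ are fixed, and
$$W(k)=hB(k),\quad w=hb,\quad \eta=h\epsilon,\quad R=b/\epsilon,\quad \Lambda=\ln(1/\eta).$$
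We call the entries of $W$ *weights*. A node is *fresh* if $s_i=1$, and *isolated* if its row of $W$ is zero. The closed loop is
$$
s_i'=s_i\Big(1-\sum_jW_{ij}x_j\Big),\qquad
x_i'=(1-\eta)x_i+s_i\sum_jW_{ij}(x_j-x_i). \tag{3}
$$

**Definition 1.** The *outbreak size* is $Z=\sum_i(1-s_i(\infty))$. Fix a seed size $a\in(0,1]$. Let $Z_m(\epsilon)$ be the supremum of $Z$, for $x(0)=a\mathbf e_1$, over all $n$ and all networks satisfying Assumption 1 with $B(k+1)\ne B(k)$ for at most $m$ values of $k$. The case $m=\infty$ is unrestricted switching.

**Lemma 1.** *Let Assumptions 1 and 2 hold, and let the healing rates be at least those in (2) and at most $1/h$. Then the states stay in $[0,1]$, each $s_i$ is nonincreasing, and the second equation of (3) holds with $\le$. Moreover,*
$$\|x(k)\|_\infty\le(1-\eta)^k\|x(0)\|_\infty,\qquad Z\le\|x(0)\|_1+w\sum_{k\ge0}\|x(k)\|_1. \tag{4}$$

*Proof.* Each step of (1) moves a fraction in $[0,1]$ of each compartment to the next, and raising $\gamma_i$ lowers $x_i'$. The coefficients of the $x_j$ in the second equation of (3) are nonnegative and sum to $1-\eta$, which gives the first bound. The new infections at a step total $\sum_{i,j}s_iW_{ij}x_j\le w\|x\|_1$, which gives the second. ∎

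**Remark 1.** In [1, eq. (43)], the first bound in (4) is stated in the Euclidean norm, where it can fail. For two nodes joined by weight $w$, the state $x(0)=(1,0)$ gives $x(1)=(1-\eta,w)$. The exponential stability asserted there still holds, by (4).

**Remark 2.** Irreducibility of $B(k)$, assumed in [1], would not change our results. Replacing $B(k)$ by $(1-\zeta)B(k)+\zeta(b/n)\mathbf 1\mathbf 1^\top$ makes it positive and adds no switches. As $\zeta\to0$, the infections up to any fixed time converge to their original values, so all our lower bounds persist.

We study three questions.

(i) How large can $Z$ be on a static network, or with a fixed number of switches?

(ii) How large can $Z$ be under unrestricted switching?

(iii) What margin contains a single seed on every $n$-node network, and does using estimated states or reallocating the healing effort change the worst case?

## III. Analysis for Finitely Many Switches

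This section shows that each switch costs one power of $1/\epsilon$.

### A. Preliminaries

**Lemma 2.** *For each $\alpha\in(0,1]$ there is $\tilde\alpha>0$ such that the following holds for all small $\eta$, with $T=\lceil1/\eta\rceil$. Suppose a node has $x_i\ge\alpha$. Each of the following can be achieved in $T$ steps by a constant network on that node and fresh nodes that satisfies Assumption 1:*

*(a) using $T$ fresh nodes, all of them reach an infected proportion of at least $\tilde\alpha$;*

*(b) using $T^2$ fresh nodes, the new infections total at least $\tilde\alpha T^2$.*

*Proof.* See Appendix A. ∎

### B. Polynomial Outbreak Size

**Theorem 1.** *Let Assumptions 1 and 2 hold.*

1. *If $B(k)$ is constant, then $Z\le(1+R+R^2)\|x(0)\|_1$. For any given $h,b,\epsilon$, no smaller factor holds for all such networks and initial states.*
2. *For fixed $m<\infty$ and $a$, we have $Z_m(\epsilon)=\Theta(\epsilon^{-(m+2)})$ as $\epsilon\to0$.*

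*Proof.* Suppose $W$ is constant for $t$ steps from time $k_0$. Put $L=\mathrm{diag}(W\mathbf 1)-W$, $S=\mathrm{diag}(s)$, and $g=-Lx$. During these steps,
$$x'=(1-\eta)x+Sg,\qquad g'=\big((1-\eta)I-LS\big)g.$$
The last matrix is the transpose of $(1-\eta)I-SL$, so it is nonnegative with column sums $1-\eta$. Hence $\|[g']_+\|_1\le(1-\eta)\|[g]_+\|_1$. Also, $g(k_0)\le Wx(k_0)$ and $\|x'\|_1\le(1-\eta)\|x\|_1+\|[g]_+\|_1$. By induction,
$$\|x(k_0+t)\|_1\le\big[(1-\eta)^t+tw(1-\eta)^{t-1}\big]\|x(k_0)\|_1. \tag{5}$$
The bracket sums over $t\ge0$ to $1/\eta+w/\eta^2$, so (4) gives the bound in part 1.

For optimality, take $W=(w/n)\mathbf 1\mathbf 1^\top$ and $x(0)=\mathbf e_1$. Then $s_1=0$ and $x_1(k)=(1-\eta)^k$. The other nodes share a susceptible proportion $\sigma(k)$. Since $Z$ is bounded uniformly in $n$, we have $\sigma(k)\to1$ as $n\to\infty$. Their total infection $X$ obeys
$$X'=(1-\eta)X+\sigma\frac wn\big((n-1)x_1-X\big),$$
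so $X(k)\to kw(1-\eta)^{k-1}$. The new infections at step $k$ therefore tend to $w[(1-\eta)^k+kw(1-\eta)^{k-1}]$. Fatou's lemma gives $\liminf_n Z\ge1+R+R^2$.

For part 2, apply (5) on each of the at most $m+1$ constant intervals. Since $w\le1-\eta$,
$$\|x(k)\|_1\le(1-\eta)^k(1+k)^{m+1}\|x(0)\|_1,$$
and (4) gives $Z_m=O(\eta^{-m-2})$.

Conversely, apply Lemma 2(a) for $m$ generations. In each generation, apply it in parallel to all nodes produced by the previous one, and isolate older nodes. This produces $T^m$ nodes whose infected proportions are bounded below independently of $\eta$. Apply Lemma 2(b) to all of them and keep that network forever. There are $m$ switches, and $Z$ is at least a constant times $T^{m+2}$. ∎

Theorem 1 answers question (i).

## IV. Analysis for Unrestricted Switching

Equation (3) describes damped exchange between tanks with levels $x_i$ and capacities $1/s_i$. Infection within a node enlarges its capacity without lowering its level. A changing network can exploit this repeatedly, by enlarging tanks and then using them to fill fresh ones. The obstacle is that a fresh node runs out of susceptible individuals before it quite reaches the level of its donors.

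### A. Preliminaries

In this subsection we assume only the hypotheses of Lemma 1. For $\ell\in(0,1]$, define
$$N(\ell)=\#\{i:\sup_kx_i(k)>\ell\},\qquad \bar N(\ell)=N(\ell)+\|x(0)\|_1,$$
$$E_i(\ell)=\sum_{k\ge0}\sum_jW_{ij}(k)[x_j(k)-\ell]_+ .$$
By (4) and symmetry,
$$\sum_iE_i(\ell)\le N(\ell)/\eta. \tag{6}$$
Let $\kappa=\int_0^1\psi(w\sigma)\,d\sigma=\mathrm{Li}_2(w)/w$. The first lemma quantifies the obstacle just described.

**Lemma 3.** *If $x_i(0)\le\ell/2$, then for all $k$,*
$$x_i(k)\le\ell-\tfrac12(1-w)\,\ell\,e^{-\kappa/\ell}+E_i(\ell).$$

*Proof.* At time $k$, let
$$q_k=s_i\sum_jW_{ij}\min\{x_j/\ell,1\},\qquad f_k=\sum_jW_{ij}[x_j-\ell]_+ .$$
Since $q_k\le s_i\sum_jW_{ij}\le ws_i$, Lemma 1 gives
$$\ell-x_i'\ge(1-q_k)(\ell-x_i)-f_k,\qquad s_i'\le s_i-\ell q_k. \tag{7}$$
Thus $\sigma_k=1-\ell\sum_{t<k}q_t$ lies in $[s_i(k),1]$, and $q_k\le w\sigma_k$. As $\psi$ is increasing,
$$
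\begin{aligned}
-\sum_k\ln(1-q_k)&\le\sum_kq_k\psi(w\sigma_k)\\
&\le\frac1\ell\sum_k(\sigma_k-\sigma_{k+1})\psi(w\sigma_{k+1})+w\sum_k\big[\psi(w\sigma_k)-\psi(w\sigma_{k+1})\big]\\
&\le\kappa/\ell+w\psi(w).
\end{aligned}
$$
The last step bounds a lower Riemann sum and a telescoping sum. Hence $\prod_k(1-q_k)\ge(1-w)e^{-\kappa/\ell}$. Iterating the first inequality of (7) proves the claim. ∎

The second lemma controls the nodes that stay below $\ell$.

**Lemma 4.** *Let $\eta\le10^{-3}$, $\eta/8\le\ell\le1/4$, and $1\le p\le10\ell/\eta$. Suppose that*
$$(1-\eta)^p\le(1-\eta/2)(1-w\ell-\eta/4). \tag{8}$$
*Then there is a set $A\subseteq[n]$ such that*
$$\|x(0)\|_1+|A|+\sum_{k\ge0}\sum_{i\notin A}\Big(\frac{x_i(k)}{\ell}\Big)^p\le\eta^{-6}\bar N(\ell).$$

*Proof.* Let $A$ consist of the nodes that ever exceed $\ell$ or have $E_i(\ell)>\eta/4$. By (6), $|A|\le5N(\ell)/\eta^2$. For $i\notin A$, we have $s_i(0)\ge3/4$ and $s_i'\ge\rho s_i$, where $\rho=1-w\ell-\eta/4\ge1/2$.

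Define $\Phi(x)=(x/\ell)^p$ on $[0,\ell]$ and $\Phi(x)=1+p(x/\ell-1)$ for $x>\ell$. This function is convex and increasing, and $\Phi(x)\le px/\ell\le10x/\eta$. Put $z_j=\Phi((1-\eta)x_j)$. The expression for $x_i'$ in (3) is a convex combination of the numbers $(1-\eta)x_j$, so Jensen's inequality gives
$$\Phi(x_i')\le z_i+\frac{s_i}{1-\eta}\sum_jW_{ij}(z_j-z_i).$$
Divide by $s_i$ and sum over $i\notin A$. The terms with $j\notin A$ cancel by symmetry. For $F=\sum_{i\notin A}\Phi(x_i)/s_i$, we obtain
$$\rho F'\le(1-\eta)^pF+\sum_{j\in A}z_j .$$
By (4) and (8),
$$F(k+1)\le(1-\eta/2)F(k)+20|A|\eta^{-1}(1-\eta)^k.$$
Since $F(0)\le2\|x(0)\|_1/\ell\le16\|x(0)\|_1/\eta$,
$$\sum_kF(k)\le\frac2\eta\left(\frac{16\|x(0)\|_1}{\eta}+\frac{100N(\ell)}{\eta^4}\right)\le200\,\eta^{-5}\bar N(\ell).$$
The claim follows from $s_i\le1$, the bound on $|A|$, and $\eta\le10^{-3}$. ∎

### B. The Exact Exponential Rate

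**Theorem 2.** *Under Assumptions 1 and 2, for every fixed $a\in(0,1]$,*
$$\lim_{\epsilon\to0}\;h\epsilon\,\ln(1/\epsilon)\,\ln Z_\infty(\epsilon)=\mathrm{Li}_2(hb). \tag{9}$$
*Moreover, for all networks and initial states satisfying these assumptions, and all healing rates as in Lemma 1,*
$$Z\le\|x(0)\|_1\exp\left(\frac{\mathrm{Li}_2(hb)+o(1)}{h\epsilon\ln(1/\epsilon)}\right)\quad\text{as }\epsilon\to0, \tag{10}$$
*where the $o(1)$ term depends only on $h$, $b$, and $\epsilon$.*

*Proof.* See Appendices B and C. ∎

**Remark 3.** The closed-loop matrix $(1-\eta)I-SL$ has spectral radius exactly $1-\eta$ at every step, on every network considered here. That quantity therefore cannot distinguish the quadratic outbreaks of Theorem 1 from those in (9).

This settles question (ii).

## V. Consequences for Distributed Eradication

We first fix the number of nodes and determine the margin that is needed.

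**Theorem 3.** *Let Assumptions 1 and 2 hold with $x(0)=a\mathbf e_1$ and unrestricted switching. For fixed $a$ and $c>0$, let*
$$\epsilon=\frac{c}{h\ln n\,\ln\ln n},\qquad n\to\infty.$$

1. *If $c>\mathrm{Li}_2(hb)$, the supremum of $Z$ over $n$-node networks is $n^{\mathrm{Li}_2(hb)/c+o(1)}$. In particular, $Z/n\to0$ uniformly.*
2. *If $c<\mathrm{Li}_2(hb)$, there are $n$-node networks for which $\max_is_i(\infty)\to0$.*

*Proof.* See Appendix D. ∎

Next, consider the estimator of [1], initialized at $\widehat s_i(0)=1$, with testing from a fixed time $T_1\ge1$ onward. Under the testing model of that paper, its output is [1, eq. (35)]
$$\widehat s_i(k)=\begin{cases}1,&k<T_1,\\ s_i(k)+1-s_i(T_1-1),&k\ge T_1.\end{cases} \tag{11}$$

**Corollary 1.** *Statements (9) and (10) remain true when $s_i$ in (2) is replaced by (11).*

*Proof.* Since $s_i\le\widehat s_i\le1$, the bound (10) applies. For the lower bound, isolate all nodes until time $T_1$. Join the seed to one fresh node with weight $w$ for one step, and then isolate the seed forever. Every other node has $\widehat s_i=s_i$ at all times. For small $\eta$, the newly infected node has $x_i\ge wa/2$, so the construction of Appendix C can start from it. ∎

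The amplification can be avoided if neighbors share their susceptible proportions. The following is an instance of the standard column-sum argument for positive systems.

**Proposition 1.** *Under Assumptions 1 and 2, replace (2) by*
$$\gamma_i(k)=\sum_js_j(k)\beta_{ji}(k)+\epsilon. \tag{12}$$
*At any given state, (2) and (12) have the same total $\sum_i\gamma_i$. Under (12), $Z\le(1+R)\|x(0)\|_1$ for arbitrary switching.*

*Proof.* Both totals equal $\sum_{i,j}s_i\beta_{ij}+n\epsilon$. Under (12), $h\gamma_i\le w+\eta<1$, so the states stay in $[0,1]$ and the second bound in (4) holds as before. Summing (1) over $i$ gives $\|x'\|_1=(1-\eta)\|x\|_1$, and the claim follows. ∎

**Remark 4.** Law (2) withdraws treatment from a community with few susceptible members, even when its infected members are in contact with susceptible neighbors. Law (12) assigns treatment according to the infections that a community causes.

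These three results answer question (iii).

## VI. Conclusion

We determined the worst outbreak permitted by the healing law (2) on symmetric networks with bounded infection rates and no initial immunity. It is quadratic in $1/\epsilon$ on static networks and gains one power per switch. Under unrestricted switching, its logarithm is asymptotic to $\mathrm{Li}_2(hb)/(h\epsilon\ln(1/\epsilon))$.

The switching schedules that attain these bounds are adversarial, and Theorems 2 and 3 are asymptotic. They do not predict outbreak sizes on typical networks of moderate size. Random switching, slowly varying networks, and finite stochastic subpopulations remain to be studied.

## References

[1] C. Zhang, H. Leung, B. Butler, and P. E. Paré, "Estimation and distributed eradication of SIR epidemics on networks," arXiv:2102.12549, 2021.

[2] W. Mei, S. Mohagheghi, S. Zampieri, and F. Bullo, "On the dynamics of deterministic epidemic propagation over networks," *Annual Reviews in Control*, 2017.

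[3] A. R. Hota, J. Godbole, and P. E. Paré, "A closed-loop framework for inference, prediction, and control of SIR epidemics on networks," *IEEE Trans. Network Science and Engineering*, 2021.

[4] C. Borgs, J. Chayes, A. Ganesh, and A. Saberi, "How to distribute antidote to control epidemics," *Random Structures & Algorithms*, 2010.

[5] S. Gracy, P. E. Paré, H. Sandberg, and K. H. Johansson, "Analysis and distributed control of periodic epidemic processes," arXiv:1911.09175, 2019.

[6] S. Samadi, B. A. Butler, and P. E. Paré, "Robust safety-critical control of networked SIR dynamics," arXiv:2602.02452, 2026.

[7] M. Talaei, A. Olshevsky, L. F. White, and I. Ch. Paschalidis, "Network epidemic control via model predictive control: Extended version," arXiv:2604.13357, 2026.

[8] C. Avin, M. Koucký, and Z. Lotker, "How to explore a fast-changing world," in *Proc. ICALP*, 2008.

[9] A. Olshevsky and J. N. Tsitsiklis, "Degree fluctuations and the convergence time of consensus algorithms," *IEEE Trans. Automatic Control*, 2013.

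[10] A. Dembo, R. Huang, and T. Zheng, "Random walks among time increasing conductances: Heat kernel estimates," arXiv:1705.07534, 2017.

[11] T. Fritz and N. Rivera, "Dynamics from iterated averaging," arXiv:2508.21416, 2025.

[12] O. Häggström and T. Hirscher, "Water transport on graphs," arXiv:1504.03978, 2015.

## Appendix

### A. Proof of Lemma 2

Let $\phi=w\alpha/12$. Give node $i$ a self-loop of weight $w/2$, and join it to $d$ fresh leaves by edges of weight $\phi/d$. Give each leaf a self-loop of weight $v$. Take $(d,v)=(T,0)$ for (a) and $(d,v)=(T^2,w/2)$ for (b). All row sums are at most $w$. Measure time $t\le T$ from the start of this network.

At the center, $s_i-s_i'\ge ws_ix_i/2$, so
$$x_i'\ge(1-\eta)x_i-\phi s_ix_i\ge(1-\eta)x_i-\frac{2\phi}{w}(s_i-s_i').$$
The decrements of $s_i$ total at most one, and $(1-\eta)^T\ge1/3$ for small $\eta$. Thus $x_i(t)\ge\alpha/3-2\phi/w=\alpha/6$.

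The leaves share a susceptible proportion $\sigma$ and an infected proportion $z$, with
$$z'=(1-\eta)z+\sigma\frac\phi d(x_i-z).$$
Hence $z(t)\le t\phi/d$, and
$$1-\sigma(t)\le T\phi/d+vT^2\phi/d\le2\phi\le1/2.$$
It follows that $z'\ge(1-\eta-\phi/d)z+\phi\alpha/(12d)$. Since $\phi/d\le\eta/12$, we have $(1-\eta-\phi/d)^T\ge1/4$ for small $\eta$. Therefore $z(t)\ge t\phi\alpha/(48d)$.

In case (a), $z(T)\ge\phi\alpha/48$. In case (b), the new infections total at least $\sum_{t<T}d\,\sigma(t)\,v\,z(t)\ge w\phi\alpha T^2/768$. Take $\tilde\alpha=w\phi\alpha/768$. ∎

### B. Proof of Theorem 2: Upper Bound

Fix $\xi\in(0,1/2)$ and let $\eta$ be small. Implied constants depend only on $\xi$ and $w$. Set
$$\ell_0=\frac{(1+\xi)\kappa}{\Lambda},\qquad \delta=\tfrac14(1-w)\ell_0e^{-\kappa/\ell_0}=\tfrac14(1-w)\ell_0\,\eta^{1/(1+\xi)}.$$

*Levels above $\ell_0$.* Let $\ell\in[\ell_0,1]$. By Lemma 3, a node that ever exceeds $\ell-\delta$ has either $x_i(0)>\ell/2\ge\delta$ or $E_i(\ell)>\delta$. By (6),
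$$N(\ell-\delta)\le\frac{\|x(0)\|_1}{\delta}+\frac{N(\ell)}{\eta\delta},\qquad\text{so}\qquad \bar N(\ell-\delta)\le\frac{\bar N(\ell)}{\eta\delta}.$$
Start from $N(1)=0$ and apply this at most $1/\delta$ times. Since $N$ is nonincreasing,
$$\ln\frac{\bar N(\ell_0)}{\|x(0)\|_1}\le\frac1\delta\ln\frac1{\eta\delta}=O\big(\Lambda^2\eta^{-1/(1+\xi)}\big)=o\Big(\frac1{\eta\Lambda}\Big). \tag{13}$$

*Levels below $\ell_0$.* Put $\ell_t=\ell_0e^{-\xi t}$, and let $t_*$ be the first integer with $\ell_{t_*}\le\eta/4$. Then $t_*=O(\Lambda)$ and $\ell_{t_*}\ge\eta/8$. For $t<t_*$, let
$$p_t=1+(1+\xi)w\ell_t/\eta\le10\ell_t/\eta.$$
Condition (8) holds for small $\eta$, because $\ell_t\le\ell_0\to0$ and
$$(1-\eta)^{p_t}\le(1-\eta)e^{-(1+\xi)w\ell_t}\le(1-\eta/2)^2(1-w\ell_t)\le(1-\eta/2)(1-w\ell_t-\eta/4).$$
Apply Lemma 4 with $(\ell_t,p_t)$. Each node outside $A$ that ever exceeds $\ell_{t+1}$ contributes at least $e^{-\xi p_t}$ to the double sum. Thus
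$$\bar N(\ell_{t+1})\le\eta^{-6}e^{\xi p_t}\bar N(\ell_t).$$
Multiplying these inequalities and using $\xi/(1-e^{-\xi})\le1+\xi$ gives
$$\ln\frac{\bar N(\ell_{t_*})}{\bar N(\ell_0)}\le O(\Lambda^2)+(1+\xi)^2\frac{w\ell_0}{\eta}=O(\Lambda^2)+(1+\xi)^3\frac{\mathrm{Li}_2(w)}{\eta\Lambda}. \tag{14}$$

*Total infection.* At $\ell=\ell_{t_*}$, condition (8) holds with $p=1$. Each node has $\sum_kx_i(k)\le1/\eta$, so Lemma 4 yields
$$\sum_k\|x(k)\|_1\le\eta^{-7}\bar N(\ell_{t_*}).$$
Combine this with (4), (13), and (14). Since $\xi$ is arbitrary and $\Lambda\sim\ln(1/\epsilon)$, we obtain (10). ∎

### C. Proof of Theorem 2: Lower Bound

We multiply a collection of nodes repeatedly while keeping their infection levels nearly equal. The dynamics are deterministic, so the instructions below define a schedule $B(k)$ that can be fixed in advance. Nodes not mentioned at a step are isolated.

*Constants.* Fix $\xi\in(0,1/2)$ and an integer $G\ge2$. Choose an integer $H$, depending only on $\xi$ and $w$, with $(1-(1-\xi)w\xi)^H\le\xi/2$. Set
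$$K=2^{H+1}G,\qquad M=\frac{2K}{\xi},\qquad D=\frac{\ln M}{1-\xi}+\ln\frac1\xi+1,$$
$$\kappa_\xi=(1-\xi)\int_\xi^1\psi\big((1-\xi)w\sigma\big)\,d\sigma\le\kappa.$$
Letting first $G\to\infty$ and then $\xi\to0$ gives
$$\frac{w\kappa_\xi\ln G}{D}\longrightarrow\mathrm{Li}_2(w). \tag{15}$$

Now let $\eta$ be small, and put $\lambda=\kappa_\xi/\Lambda$ and $\sigma_j=(1-w\lambda)^{j-1}$. Let $J$ be the largest index with $\sigma_J\ge\xi$. Then $(J-1)w\lambda\le\ln(1/\xi)$, so $J=O(\Lambda)$. Define
$$\delta_0=1,\qquad \delta_j=\big(1-(1-\xi)w\sigma_j\big)\delta_{j-1}.$$
Since $\sigma_j-\sigma_{j+1}=w\lambda\sigma_j$ and $\psi$ is increasing,
$$\ln\frac1{\delta_J}=\frac{1-\xi}{\lambda}\sum_{j=1}^J(\sigma_j-\sigma_{j+1})\,\psi\big((1-\xi)w\sigma_j\big)\ge\frac{\kappa_\xi}{\lambda}=\Lambda.$$
Together with the choice of $H$, this gives
$$\delta_J\le\eta,\qquad \delta_{j+H}\le\tfrac\xi2\delta_{j-1}\quad(1\le j\le J-H). \tag{16}$$

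*Initialization.* With $T=\lceil1/\eta\rceil$, we have $2^J\le T^m$ for some $m$ independent of $\eta$. As in Theorem 1, $m$ generations of Lemma 2(a) produce $T^m$ nodes with $x_i$ bounded below independently of $\eta$. Join $2^J-1$ of them to distinct fresh partners for one step, using weight $\lambda/x_i\le w$ at node $i$. Each partner then has infected proportion exactly $\lambda$. This uses $\eta^{-O(1)}$ nodes.

Isolate all infected nodes other than these partners, and reset the time to zero. Define
$$y_i(k)=\frac{x_i(k)}{\lambda(1-\eta)^k},\qquad \omega_k=w\lambda(1-\eta)^k,\qquad \Omega=\sum_{k\ge0}\omega_k=\frac{w\kappa_\xi}{\eta\Lambda}.$$
We call $\omega_k$ the *cost* of step $k$. By (3),
$$y_i'=y_i+\frac{s_i}{1-\eta}\sum_jW_{ij}(y_j-y_i). \tag{17}$$
This is a convex combination, so $0\le y_i\le1$ for the partners and for all fresh nodes used later. An isolated node keeps its value of $y_i$.

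A *$(\nu,\theta)$-stock* is a family of disjoint sets $P_1,\dots,P_J$ of these nodes such that
$$|P_j|=\nu2^{J-j},\qquad y_i\ge\theta-\tfrac\xi2\delta_{j-1}\quad(i\in P_j).$$
The partners form a $(1,1)$-stock.

**Lemma 5.** *Suppose there is a $(\nu,\theta)$-stock with $1-\xi/2\le\theta\le1$, and the remaining steps have total cost greater than $D$. Using $K\nu2^{J-1}$ fresh nodes and steps of total cost at most $D$, one can produce a $(G\nu,\theta-\eta)$-stock. Every node of the old stock ends with $s_i\le1/M$.*

*Proof.* First give each stock node only a self-loop of weight $w$. Its value $y_i\ge1-\xi$ is unchanged, and $s_i'=s_i(1-\omega_ky_i)$. Stop as soon as the cost spent reaches $\ln M/(1-\xi)$. All stock nodes now have $s_i\le1/M$.

Remove the self-loops, and take $K$ batches of $\nu2^{J-1}$ fresh nodes each. Every batch passes through $P_1,\dots,P_J$ in order. At step $u+j-1$ of this phase, the $\nu2^{J-j}$ remaining nodes of batch $u$ are matched to $P_j$ by edges of weight $w$. If $j<J$, half of them then stop and are isolated. Each node has at most one edge at each step, so Assumption 1 holds.

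This phase lasts $J+K-1$ steps. For small $\eta$, the two phases together cost at most
$$\frac{\ln M}{1-\xi}+(J+K)w\lambda\le D.$$

Call $\theta-y_i$ the *shortfall* of node $i$. By (17), a contact replaces it by a convex combination of its own and its partner's shortfalls. The weight on the partner is $\pi=ws_i/(1-\eta)\in[ws_i,s_i]$. We prove the following by induction on the steps.

- A batch node with $j$ completed contacts has shortfall at most $\delta_j$ and $s_i\ge\sigma_{j+1}$.
- A node of $P_j$ with $u\le K$ completed contacts has shortfall at most $(\xi/2+u/M)\delta_{j-1}\le\xi\delta_{j-1}$.

Both statements hold initially. At its $j$th contact, a batch node has $\pi\ge w\sigma_j$, so its new shortfall is at most
$$(1-\pi)\delta_{j-1}+\pi\xi\delta_{j-1}\le\delta_j.$$
Its partner has infected proportion at most $\lambda$, so its susceptible proportion is multiplied by at least $1-w\lambda$. The partner has $\pi\le1/M$, so the bound on the partner's shortfall grows by at most $\delta_{j-1}/M$. This completes the induction.

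We now form the new stock. For $j<J-H$, the number of nodes that stopped after exactly $j+H$ contacts is
$$K\nu2^{J-j-H-1}=G\nu2^{J-j}.$$
By (16), they can serve as the new $P_j$. The sets with $j\ge J-H$ need at most $G\nu2^{H+1}=K\nu$ nodes in total. Fill them from the $K\nu$ nodes that completed all $J$ contacts, which have $y_i\ge\theta-\delta_J\ge\theta-\eta$. ∎

*Iteration.* Lemma 5 can be applied $\tau$ times whenever $\tau D<\Omega$. Indeed, the remaining cost exceeds $D$ before each application, and
$$\theta\ge1-\tau\eta\ge1-w\lambda/D\ge1-\xi/2$$
for small $\eta$. Take $\tau=\lceil\Omega/D\rceil-1$. The last application leaves at least $G^{\tau-1}$ nodes with $s_i\le1/2$. Thus $Z\ge G^{\tau-1}/2$, and
$$\liminf_{\epsilon\to0}\;\eta\Lambda\ln Z_\infty(\epsilon)\ge\frac{w\kappa_\xi\ln G}{D}.$$
With (15) and (10), this proves (9). ∎

### D. Proof of Theorem 3

Here $1/(\eta\Lambda)=(1+o(1))(\ln n)/c$, and both $2^J$ and the number of initialization nodes are $n^{o(1)}$. With $\tau$ applications of Lemma 5, Appendix C uses at most $n^{o(1)}+KG^\tau2^{J-1}$ nodes.

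*Part 1.* The upper bound is (10). For the lower bound, $D\ge\ln G$ gives
$$G^\tau\le e^{\Omega}\le n^{\mathrm{Li}_2(w)/c+o(1)}.$$
The whole construction therefore fits in $n$ nodes, with unused nodes isolated. The claim follows from $Z\ge G^{\tau-1}/2$ and (15).

*Part 2.* By (15), choose $\xi$ and $G$ with $w\kappa_\xi\ln G/D>c$. Let $\tau$ be the largest integer with $KG^\tau2^J\le n$. The construction fits in $n$ nodes, and $\tau\le\ln n/\ln G$ implies $\Omega-\tau D\to\infty$.

After $\tau$ applications, the stock has at least $G^\tau2^{J-1}>n/(2KG)$ nodes, each with $y_i\ge1-\xi\ge1/2$. The average of $y$ over all $n$ nodes is thus at least $1/(4KG)$.

Use $W=(w/n)\mathbf 1\mathbf 1^\top$ for one step, and let $\tilde s_i$ be the susceptible proportions after it. By (17), every node then has $y_i\ge\mu\tilde s_i$, where $\mu=w/(4KG)$. Use $W=wI$ from then on, so that each $y_i$ stays constant. The remaining cost $\tilde\Omega\ge\Omega-\tau D-1$ tends to infinity. Hence, for every node,
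$$s_i(\infty)\le\tilde s_i\,e^{-\mu\tilde s_i\tilde\Omega}\le\frac1{\mu\tilde\Omega}\longrightarrow0. \qquad ∎$$
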